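\documentclass{report}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\IR}{\mathbb{IR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}{\mathsf{b}}
\newcommand{\Bi}{\mathsf{B}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\width}{width}
\DeclareMathOperator{\rank}{rank}

\title{Enclosing Bilinear Operations with Few Calls:\\
Tighter Rules and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To apply a matrix multiplication or convolution to interval arguments, fast
software calls the ordinary operation a few times and assembles an enclosure
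from the results. The best guarantees known to us are that three calls
overestimate the width by a factor of at most $3/2$, and five calls by at most
$4-2\sqrt2\approx1.172$.

We ask how tight an enclosure can be obtained from $n$ calls. We first improve
both constants, obtaining factors $4/3$, $5/4$ and $9/8$ from three, four and
five calls. We then show that the optimal factor is
\begin{enumerate}
\item $1+\Theta(n^{-1})$ for inclusion isotone rules, randomized or not;
\item $1+\Theta(n^{-3/2})$ for deterministic rules;
\item $1+\Theta(n^{-2})$, in expectation, for randomized rules whose output is
always a valid enclosure.
\end{enumerate}
All our rules are explicit, and their guarantees do not depend on the size of
the tensors. The last two lower bounds hold even for adaptive algorithms that
perform unlimited computation between calls.
\end{abstract}

\tableofcontents

\chapter{Introduction}

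Bilinear operations account for most of the cost of numerical linear algebra
and of machine learning, and their implementations are heavily optimized.
These implementations act on numbers. A verified computation needs to act on
intervals, and the product of two intervals involves a case distinction that an
optimized kernel does not make.

Streeter and Dillon \cite{autobound} meet this difficulty in AutoBound, their
algorithm for bounding Taylor remainders. Their approach is to treat an
arbitrary bilinear operation $\bi$ as a black box, and to enclose its interval
evaluation using a few calls to $\bi$. They give one rule with four calls and
another with eight. Similar rules have a longer history for interval matrix
multiplication \cite{rump99,nguyen,rump12}.

These rules are isolated points on a tradeoff between calls and tightness. In
this work we determine the order of the optimal tradeoff. The answer depends on
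whether the rule may be randomized, and on whether it must be \emph{inclusion
isotone}, meaning that nested inputs give nested outputs. The smallest
worst-case relative excess width achievable with $n$ calls is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
& Deterministic & Randomized\\
\midrule
Inclusion isotone & $\Theta(n^{-1})$ & $\Theta(n^{-1})$\\
Unrestricted & $\Theta(n^{-3/2})$ & $\Theta(n^{-2})$\\
\bottomrule
\end{tabular}
\end{center}
In particular, no fixed number of calls reproduces interval arithmetic exactly.
Isotonicity, one of the basic properties of interval arithmetic \cite{moore},
costs a polynomial factor in the number of calls. Randomness saves a polynomial
factor, although it is never allowed to affect validity.

\section{Outline}

\begin{itemize}
\item Chapter~\ref{ch:few} reduces the design of rules to one-sided low-rank
approximation, and gives new rules with three, four and five calls
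(Theorem~\ref{thm:few}).
\item Chapter~\ref{ch:many} gives the upper bounds in the table above
(Theorems~\ref{thm:iso}--\ref{thm:rand}) and the matching lower bounds
(Theorems~\ref{thm:isolower} and~\ref{thm:lower}).
\end{itemize}
Applications are in Chapter~\ref{ch:app}, earlier work in
Chapter~\ref{ch:related}, and conclusions in Chapter~\ref{ch:conc}. Proofs that
are not given in the text are in Appendix~\ref{ch:proofs}.

\section{An End-to-End Example}

Write $m(X)$ and $r(X)$ for the midpoint and radius of an interval $X$. The
standard midpoint-radius rule is
\begin{equation}\label{eq:midrad}
XY\subseteq m(X)m(Y)+[-1,1]\Big(r(X)\big(|m(Y)|+r(Y)\big)+|m(X)|\,r(Y)\Big).
\end{equation}
It contains three products, each of a number computed from $X$ and a number
computed from $Y$. It therefore encloses a product of interval matrices using
three ordinary matrix products. For $X=Y=[0,2]$ it returns $[-2,4]$, whereas
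$XY=[0,4]$. The ratio of widths, $3/2$, is the worst case \cite{rump99}.

The loss occurs because the enclosure is centered at $1$ and the true product
at $2$. We can reduce it by moving each midpoint away from zero before
multiplying. For an interval $X$ with midpoint $m$ and radius $r$, let
\[
\mu(X)=m+\tfrac13\operatorname{sign}(m)\min\{|m|,r\},\qquad
\gamma(X)=\tfrac23\big(|m|+\max\{|m|,r\}\big).
\]
We will prove that
\begin{equation}\label{eq:three}
XY\subseteq\mu(X)\mu(Y)+[-1,1]\big(r(X)\gamma(Y)+\gamma(X)r(Y)\big),
\end{equation}
and that the right side is never more than $4/3$ times as wide as the left.
This rule also uses three products. In our example it returns
$[-\frac89,\frac{40}9]$.

To see what limits further progress, take $u,v\in[0,1]$. Then
$[-u,1]\cdot[-v,1]=[-\max\{u,v\},1]$. A rule with $n$ products has to
approximate $\max\{u,v\}$ from above by a function of rank $n$. Our three rates
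describe how well the crease along $u=v$ can be approximated in each setting.

\chapter{Enclosures from a Few Calls}\label{ch:few}

\section{Definitions and Notation}

Let $\IR$ be the set of nonempty compact real intervals, and identify a number
$x$ with $[x,x]$. All arithmetic is exact. After flattening its arguments, a
bilinear operation has the form
\[
\bi(x,y)_o=\sum_{i,j}W_{oij}\,x_iy_j .
\]
We assume $W\ge0$, as is true of matrix multiplication and convolution. Signed
coefficients are treated in Chapter~\ref{ch:app}. For vectors of intervals
$\sX$ and $\sY$, the quantity to be enclosed is, as in \cite{autobound}, the
\emph{interval evaluation}
\[
\Bi(\sX,\sY)_o=\sum_{i,j}W_{oij}\,(\sX_i\sY_j).
\]
For matrix multiplication this is the exact range of each output entry.

\begin{definition}[Rule]\label{def:rule}
An \emph{$n$-call rule} is a map $F:\IR\times\IR\to\IR$ such that
$XY\subseteq F(X,Y)$ and
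\[
m(F(X,Y))=\sum_{l=1}^n\alpha_l\,\phi_l(X)\psi_l(Y),\qquad
r(F(X,Y))=\sum_{l=1}^n\beta_l\,\phi_l(X)\psi_l(Y)
\]
for all $X,Y$, where $\alpha_l,\beta_l\in\reals$ and
$\phi_l,\psi_l:\IR\to\reals$ are arbitrary. A \emph{randomized $n$-call rule}
is a probability distribution over $n$-call rules.
\end{definition}

\begin{definition}[Factor]
The \emph{factor} of a possibly randomized rule is the infimum of the $\lambda$
such that $\E\width F(X,Y)\le\lambda\width(XY)$ for all $X,Y\in\IR$.
\end{definition}

Applying $\phi_l$ and $\psi_l$ entrywise, the $n$ calls
$\bi(\phi_l(\sX),\psi_l(\sY))$ give the midpoint and radius of
\begin{equation}\label{eq:lift}
\sum_{i,j}W_{oij}\,F(\sX_i,\sY_j)\ \supseteq\ \Bi(\sX,\sY)_o
\end{equation}
for every $o$. Widths add, so a rule with factor $\lambda$ overestimates the
width of each output by at most $\lambda$ (in expectation, if the rule is
randomized).

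A rule is \emph{isotone} if $F(X,Y)\subseteq F(X',Y')$ whenever $X\subseteq X'$
and $Y\subseteq Y'$. It is \emph{point-exact} if $F(X,Y)=XY$ whenever $X$ or
$Y$ is a single number. A randomized rule has one of these properties if all of
its outcomes do. The \emph{rank} of a function of two variables is the least
number of terms $f(w)g(z)$ whose sum it is.

\section{Reduction to Low-Rank Approximation}

For $w\in[0,2]$, let $Z_w=[1-w,1]$. Every interval can be written as $X=sZ_w$.
Here $s$ is the endpoint of larger absolute value (the right one in case of a
tie) and $w=\width(X)/|s|$, with $w=0$ if $X=0$. Multiplying endpoints gives
\begin{equation}\label{eq:p}
Z_wZ_z=Z_{p(w,z)},\qquad
p(w,z)=\begin{cases}w+z-wz&\text{if }w,z\le1,\\
\max\{w,z\}&\text{otherwise.}\end{cases}
\end{equation}
It turns out to be enough to design a rule for $w$ and $z$ in
$T=\{0\}\cup[1,2]$. Below, $S$ and $D$ are the sum and the difference of the
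endpoints that the rule returns.

\begin{lemma}\label{lem:reduce}
Let $S,D:T^2\to\reals$ be possibly random functions that always satisfy
$\rank S+\rank D\le n$ and
\begin{equation}\label{eq:valid}
D+S\ge2,\qquad D-S\ge2\max\{w,z\}-2 .
\end{equation}
Suppose $\E D\le\lambda\max\{w,z\}$ on $T^2$. Extend $S$ and $D$ to $[0,2]^2$
by interpolating linearly on $[0,1]$ in each variable. Then
\[
F(sZ_w,tZ_z)=st\left[\frac{S(w,z)-D(w,z)}2,\ \frac{S(w,z)+D(w,z)}2\right]
\]
is an $n$-call rule with factor at most $\lambda$. It is point-exact if
$D(0,z)=D(z,0)=z$ for all $z\in T$.
\end{lemma}

\section{Rules with Three, Four and Five Calls}

Our three small rules have the same kind of width function. On $T^2$ it is
\begin{equation}\label{eq:D}
D(w,z)=w\,c(z)+c(w)\,z-2\kappa\sqrt{wz},\qquad
c(w)=\tfrac\lambda2+\kappa\ \text{ for }w\in[1,2].
\end{equation}
Table~\ref{tab:rules} gives the remaining data. For $n=3$,
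Lemma~\ref{lem:reduce} turns these functions into \eqref{eq:three}.

\begin{table}[h]
\centering
\caption{Data for the rules of Theorem~\ref{thm:few}.}\label{tab:rules}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccclcl}
\toprule
$n$&$\lambda$&$\kappa$&$c(0)$&$S(w,z)$&$f(0)$&$f(w)$ on $[1,2]$\\
\midrule
3&$4/3$&$0$&$4/3$&$2f(w)f(z)$&$1$&$\frac23(2-w)$\\
4&$5/4$&$2$&$5/4$&$2f(w)f(z)$&$1$&$\frac58(2-w)$\\
5&$9/8$&$13/4$&$1$&$\frac12(2-w)(2-z)+\frac12f(w)f(z)$&$0$&$1.78-0.77w$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:few}
There are deterministic rules with $3$, $4$ and $5$ calls whose factors are at
most $4/3$, $5/4$ and $9/8$, respectively. The five-call rule is point-exact.
\end{theorem}

The corresponding earlier factors are $3/2$, $3/2$ and $4-2\sqrt2$. The next
result shows that three calls cannot be reduced to two. It also shows that any
three-call rule with a better factor than \eqref{eq:midrad} must give up
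point-exactness.

\begin{proposition}\label{prop:small}
A deterministic rule with finite factor uses at least three calls. A
deterministic point-exact rule with three calls has factor at least $3/2$.
\end{proposition}

\chapter{Generalization to Many Calls}\label{ch:many}

\section{Isotone Rules}

The most direct use of extra calls is to interpolate the exact product on a
grid. Because error is measured relative to width, we use a geometric grid.

\begin{theorem}\label{thm:iso}
For every integer $k\ge1$ there is a deterministic, isotone, point-exact rule
with $2k+3$ calls and factor at most $1+\tanh\frac{\ln2}{4k}$.
\end{theorem}

The case $k=1$ recovers the five-call rule of Nguyen and Revol, as presented in
\cite{rump12}, and its factor $4-2\sqrt2$.

\section{Sharing Calls Between Grid Cells}

Interpolation spends separate calls on each grid cell. To do better, we let
many small cells share the same calls. Let
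$\Lambda(t)=\max\{0,\min\{t,1-t\}\}$, and for $u\in[0,1]$ let
$a_j(u)\in\reals^{2^j}$ have entries $\Lambda(2^ju-i)$ for $0\le i<2^j$. The
level $j$ Haar coefficients of the indicator function of $[0,u]$ are
$2^{-j/2}a_j(u)$. Parseval's identity therefore gives the classical
L\'evy--Ciesielski expansion
\begin{equation}\label{eq:haar}
\min\{u,v\}=uv+\sum_{j\ge0}2^{-j}\,a_j(u)^{\mathsf T}a_j(v).
\end{equation}
The $j$th term contains, implicitly, an identity matrix of order $2^j$. We
replace it by a matrix of lower rank. Validity is preserved if no entry is
increased.

\begin{lemma}\label{lem:levels}
For $j\ge0$, let $M_j$ be a possibly random matrix of order $2^j$. Suppose that
$M_j\le I$ entrywise and $\sum_j\rank M_j\le\rho$ always hold, and that every
entry of $\E[I-M_j]$ is at most $\delta_j$. Then there is a point-exact rule
with $2\rho+5$ calls and factor at most $1+\frac14\sum_j2^{-j}\delta_j$. It is
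deterministic if the $M_j$ are.
\end{lemma}

For a deterministic rule, we label cells by Reed--Solomon codewords, so that
any two cells interfere only slightly.

\begin{theorem}\label{thm:det}
For every integer $k\ge1$ there is a deterministic point-exact rule with at
most $9\cdot4^k$ calls and factor at most $1+\frac{17}4\,8^{-k}$.
\end{theorem}

For a randomized rule, we hash cells into buckets. Plain hashing would be
invalid, since a collision raises an off-diagonal entry of $I$ from $0$ to $1$.
We therefore give the cells in a bucket distinct short labels, and subtract the
Hamming distance between labels. A collision can then only widen the enclosure.

\begin{theorem}\label{thm:rand}
For every integer $k\ge1$ there is a randomized point-exact rule with at most
$34\cdot2^k$ calls and factor at most $1+5\cdot4^{-k}$.
\end{theorem}

Given a large budget $n$, take the largest admissible $k$ in
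Theorems~\ref{thm:iso}, \ref{thm:det} and~\ref{thm:rand}. This gives factors
$1+O(n^{-1})$, $1+O(n^{-3/2})$ and $1+O(n^{-2})$.

\section{Optimality of the Rates}

We first show that the two faster rates cannot be reached by isotone rules.

\begin{theorem}\label{thm:isolower}
Every isotone $n$-call rule, deterministic or randomized, has factor at least
$1+\frac1{64n}$.
\end{theorem}

The other two lower bounds do not need the entrywise form of
Definition~\ref{def:rule}.

\begin{definition}[Black-box algorithm]
An \emph{$n$-call black-box algorithm} receives $\sX$, $\sY$ and an oracle for
$\bi$. It evaluates $\bi$ at no more than $n$ adaptively chosen pairs of real
vectors, may perform any other computation, and returns a vector of intervals.
This vector must contain $\Bi(\sX,\sY)$ for every $\bi$ with $W\ge0$ and every
outcome of the algorithm's random choices.
\end{definition}

\begin{theorem}\label{thm:lower}
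For every $n\ge1$ there are vectors of intervals $\sX,\sY$ of length $2n+1$ and
operations $\bi_1,\bi_2$ with positive coefficients, whose interval evaluations
at $(\sX,\sY)$ have positive widths, such that the following hold.
\begin{enumerate}
\item On $\bi_1$, every deterministic $n$-call black-box algorithm
overestimates the width of some output by a factor of at least
$1+\frac1{64n^{3/2}}$.
\item On $\bi_2$, which has a single output, every $n$-call black-box algorithm
overestimates the width by a factor of at least $1+\frac1{144n^2}$, whatever
its random choices.
\end{enumerate}
\end{theorem}

By \eqref{eq:lift}, every rule gives a black-box algorithm. This completes the
table in the introduction.

\section{Limitations}

Our factors are worst-case guarantees. The three- and four-call rules lose
close to their full factor on intervals that are narrow relative to their
midpoints, where \eqref{eq:midrad} is nearly exact and should be preferred. We
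do not claim that the constants in Theorem~\ref{thm:few} are optimal.

Theorems~\ref{thm:det} and~\ref{thm:rand} are asymptotic results. With our
unoptimized constants, they improve on Theorem~\ref{thm:iso} only beyond $10^4$
calls. Theorem~\ref{thm:lower} does not restrict algorithms written for one
particular operation, and the operation $\bi_1$ has a very large number of
outputs. Finally, a floating-point implementation would also have to bound
rounding errors, as is done in \cite{rump12}.

\chapter{Applications}\label{ch:app}

\section{Interval Matrix Multiplication}

\begin{corollary}
Let $0<\epsilon<1$ and $0<\delta\le\frac12$, and consider a product of interval
matrices with $P$ output entries. Using $O(\epsilon^{-2/3})$ real matrix
products of the same shape, one can deterministically enclose every entry
within $1+\epsilon$ times its exact width. Using
$O(\epsilon^{-1/2}\log(P/\delta))$ products, one can compute an enclosure that
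is always valid and is this tight with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:det}. For the second, use
Theorem~\ref{thm:rand} with factor at most $1+\epsilon/2$. Excess width is
nonnegative, so by Markov's inequality a given entry is too wide with
probability at most $\frac12$. Intersect $\lceil\log_2(P/\delta)\rceil$
independent enclosures and apply a union bound.
\end{proof}

\section{Taylor Polynomial Enclosures}

AutoBound propagates tensor interval polynomials through $\bi$ by applying a
batched version of $\bi$ to pairs of coefficients, and it accepts any valid
enclosure of the result \cite[Chapter~3]{autobound}. The batched operation is
bilinear and has nonnegative coefficients when $\bi$ does. Each of our rules
can therefore be used in that step, where it comes within its factor of the
interval evaluation.

\section{Signed Coefficients}

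In all of our rules, each call contributes either to the midpoint or to the
radius. For signed $W$, send the midpoint calls to $\bi$ and the radius calls
to the operation with coefficients $|W|$. This again computes the left side of
\eqref{eq:lift}. All our upper bounds thus carry over, provided that the second
operation is available.

\chapter{Related Work}\label{ch:related}

Rump \cite{rump99} made \eqref{eq:midrad} the basis of fast interval matrix
multiplication. The rule is also used for neural network certification
\cite{wicker}, where it extends interval bound propagation \cite{gowal}. The
four-call rule of \cite{autobound} is \eqref{eq:midrad} with one product
expanded. The eight-call rule of \cite{autobound} returns $[-2,2]$ for
$[-1,1]\cdot[-1,1]$, so its factor is at least $2$.

The closest earlier work is that of Nguyen and Revol, who reached the factor
$4-2\sqrt2$; see \cite{nguyen,rump12}. The early floating-point algorithms
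spend additional products, and Rump \cite{rump12} gives versions with three and
five. Revol and Th\'eveny \cite{revol} discuss implementation issues. Ozaki et
al.\ \cite{ozaki} move in the other direction, replacing some products by
cheaper and coarser estimates that fall outside Definition~\ref{def:rule}. We
know of no earlier lower bound on the factor achievable with a given number of
calls, or analysis of how it decays.

The exponent $3/2$ is classical in approximation theory. It is the order of the
Kolmogorov widths of the Sobolev class $W_1^2$ in the uniform norm
\cite{gluskin}, a problem closely tied to uniform low-rank approximation of
$\max\{u,v\}$. We claim no new result about that approximation problem. Our
proof of Theorem~\ref{thm:det} uses the scale-by-scale discretization of
Maiorov \cite{maiorov} and the known construction of nearly orthogonal vectors
from polynomials over finite fields \cite{hollig,devore}. What is new in the
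deterministic case is that this exponent governs interval enclosures, including
adaptive ones.

Hashing is a standard way to reduce the rank of an identity matrix
probabilistically \cite{alman}. Theorem~\ref{thm:rand} needs a variant whose
errors have the opposite sign. Our lower bounds use the elementary fact that a
small perturbation of the identity has high rank (see \cite{alon}). The
indistinguishability argument in Theorem~\ref{thm:lower} is of a kind that is
standard in information-based complexity \cite{tww}.

\chapter{Summary and Conclusions}\label{ch:conc}

We have shown that enclosing a bilinear operation to relative excess width
$\epsilon$ takes $\Theta(\epsilon^{-1})$ calls with an isotone rule,
$\Theta(\epsilon^{-2/3})$ calls deterministically, and
$\Theta(\epsilon^{-1/2})$ calls if the width is measured in expectation. We
have also lowered the factors attainable with three, four and five calls. The
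exact optimal factor remains unknown for every $n\ge3$. It would also be useful
to know whether the two faster rates can be attained with constants small
enough to matter in practice.

\appendix
\chapter{Proofs}\label{ch:proofs}

\section{Enclosures from a Few Calls}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For $w\in T$, let $\pi_w$ be the point mass at $w$. For $0<w<1$, let $\pi_w$
put mass $1-w$ at $0$ and mass $w$ at $1$. The extension of a function on $T^2$
is its average under $\pi_w\times\pi_z$. Averaging preserves constants and
inequalities, and does not increase rank. The average of the maximum is
$1-(1-w)(1-z)$ if $w,z\le1$, and is $\max\{w,z\}$ otherwise. This is $p(w,z)$.
Hence on all of $[0,2]^2$,
\[
\tfrac12(S+D)\ge1,\qquad \tfrac12(S-D)\le1-p,\qquad \E D\le\lambda p .
\]
For $X=sZ_w$ and $Y=tZ_z$, \eqref{eq:p} gives $XY=st[1-p,1]$. Thus
$XY\subseteq F(X,Y)$, and
$\E\width F(X,Y)=|st|\,\E D\le\lambda\width(XY)$.

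The midpoint of $F(X,Y)$ is $stS/2$ and its radius is $|s||t|D/2$. A term
$f(w)g(z)$ of $S$ costs one call, with $\phi(X)=sf(w)$ and $\psi(Y)=tg(z)$. A
term of $D$ costs one call, with $|s|,|t|$ in place of $s,t$.

Finally, suppose $D(0,z)=z$ on $T$. Then $D(0,z)=z=p(0,z)$ on $[0,2]$. So when
$X$ is a number, $F(X,Y)$ contains $XY$ and has the same width. The other
argument is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
We verify the hypotheses of Lemma~\ref{lem:reduce}. The ranks of $(S,D)$ are at
most $(1,2)$, $(1,3)$ and $(2,3)$. Both functions are symmetric, so assume
$w\ge z$.

At $(0,0)$, all three rules have $S=2$ and $D=0$. At $(w,0)$ with $w\in[1,2]$,
all three have $S=c(0)(2-w)$ and $D=c(0)w$. Since $1\le c(0)\le\lambda$, the
required inequalities hold. For $n=5$ we have $c(0)=1$, which gives
point-exactness. It remains to treat the triangle $1\le z\le w\le2$, where
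\[
D=\tfrac\lambda2(w+z)+\kappa(\sqrt w-\sqrt z)^2,\qquad
S=\begin{cases}
\frac89(2-w)(2-z)&n=3,\\[2pt]
\frac{25}{32}(2-w)(2-z)&n=4,\\[2pt]
\frac12\big(7.1684-3.3706(w+z)+1.5929\,wz\big)&n=5.
\end{cases}
\]
All decimal coefficients in this proof are exact.

\emph{Width.} The inequality $D\le\lambda w$ follows from
$\kappa\frac{\sqrt w-\sqrt z}{\sqrt w+\sqrt z}\le\frac\lambda2$. The fraction
is at most $3-2\sqrt2<0.172$, and $0.172\,\kappa\le\lambda/2$ in all three
cases.

\emph{Right endpoint.} For $n=3$, $D+S$ is affine in each variable. Its values
at the corners of $[1,2]^2$ are $\frac{20}9,2,2,\frac83$, so $D+S\ge2$. For the
other rules, put $y=\sqrt{wz}$ and use $w+z\ge2y$. For $n=4$,
\[
32(D+S-2)=34(w+z)-128y+25y^2+36\ge(5y-6)^2\ge0 .
\]
For $n=5$,
\[
2(D+S-2)=4.2544(w+z)-13y+1.5929y^2+3.1684\ge1.5929y^2-4.4912y+3.1684 .
\]
This is positive because $1.5929\cdot3.1684>5.046>2.2456^2$.

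\emph{Left endpoint.} We need $R=D-S-2w+2\ge0$. The formula for $D$ is
homogeneous of degree one, and $wz$ has a positive coefficient in $S$. Hence
$R$ is concave along every ray from the origin. A ray meets the triangle, if at
all, in a segment with one end on $z=1$ and the other on $w=2$. It therefore
suffices to check these two edges:
\begin{align*}
n=3:&& R(w,1)&=\tfrac49(2-w),& R(2,z)&=\tfrac23(z-1),\\
n=4:&& 32R(w,1)&=45w-128\sqrt w+98,& 8R(2,z)&=21z-32\sqrt{2z}+26,\\
n=5:&& 2R(w,1)&=5.4027w-13\sqrt w+7.8272,&
2R(2,z)&=7.8098z-13\sqrt{2z}+10.8228 .
\end{align*}
The first two expressions are nonnegative on $[1,2]$. The other four are
quadratics in $\sqrt w$ or $\sqrt z$ with negative discriminant, since
\[
45\cdot98>64^2,\quad 21\cdot26>2\cdot16^2,\quad
5.4027\cdot7.8272>42.28>6.5^2,\quad
7.8098\cdot10.8228>84.52>2\cdot6.5^2 .
\]
This proves the theorem.

To obtain \eqref{eq:three}, let $n=3$ and note that $|s|=|m|+r$ and $|s|w=2r$.
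On $[0,1]$ the extended functions are $f(w)=1-\frac w3$ and
$c(w)=\frac43-\frac23w$. Substituting gives $sf(w)=\mu(X)$ and
$|s|c(w)=\gamma(X)$, both for $w\le1$ and for $w\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $F$ have finite factor. Write its midpoint as
$\phi(X)^{\mathsf T}A\psi(Y)$ and its radius as $\phi(X)^{\mathsf T}B\psi(Y)$,
where $A=\operatorname{diag}(\alpha)$ and $B=\operatorname{diag}(\beta)$.
Finiteness forces $F(x,y)=xy$ for numbers $x,y$. Also, $F(\pm1,Z_2)$ and
$F(Z_2,\pm1)$ have positive radius, because they contain $Z_2=[-1,1]$.

The linear map
$\xi\mapsto(\xi^{\mathsf T}A\psi(1),\ \xi^{\mathsf T}B\psi(Z_2))$ sends
$\phi(\pm1)$ to vectors with first coordinates $\pm1$ and positive second
coordinates. These vectors are independent, so
$P=\operatorname{span}\{\phi(1),\phi(-1)\}$ has dimension $2$. Likewise
$Q=\operatorname{span}\{\psi(1),\psi(-1)\}$ has dimension $2$. The radius
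vanishes on pairs of numbers, so $BQ\subseteq P^\perp$ and $\rank B\le2(n-2)$.
On the other hand, the $2\times2$ matrix of radii on $\{1,Z_2\}^2$ has a zero
diagonal entry and positive off-diagonal entries. So $\rank B\ge2$, and
$n\ge3$.

Now let $n=3$ and let $F$ be point-exact. Then $\rank B=2$, say $\beta_3=0$.
Since $\phi(1)^{\mathsf T}B\psi(Z_2)>0$, we have $\psi(Z_2)\notin Q$, so the
vectors $\psi(Y)$ span $\reals^3$. The same holds for $\phi$. Put
$\xi=\phi(1)+\phi(-1)$ and $\eta=\psi(1)+\psi(-1)$. Point-exactness gives
$\xi^{\mathsf T}A\psi(Y)=m(Y)-m(Y)=0$ for all $Y$, while
$\xi^{\mathsf T}B\psi(Z_2)>0$. Arguing in the same way for $\eta$, we get
\[
A\xi=A\eta=0,\qquad B\xi\ne0,\qquad B\eta\ne0,\qquad \xi^{\mathsf T}B\eta=0 .
\]
If $\alpha_1\ne0$, then $\xi_1=\eta_1=0$. This forces $\xi_2\eta_2\ne0$ and
$\xi^{\mathsf T}B\eta=\beta_2\xi_2\eta_2\ne0$, a contradiction. So
$\alpha_1=0$, and similarly $\alpha_2=0$. The midpoint thus has rank one. Since
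$F(1,1)=1$, it follows that
\[
m(F(X,Y))=m(F(X,1))\,m(F(1,Y))=m(X)m(Y).
\]
Hence $F([0,2],[0,2])$ has midpoint $1$ and contains $4$. Its width is at least
$6$, and the exact width is $4$.
\end{proof}

\section{Generalization to Many Calls}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Use the $k+2$ nodes $0$ and $2^{i/k}$, $0\le i\le k$. For each node $\nu$, let
$h_\nu$ be its piecewise linear hat function on $[0,2]$. Define
\[
D(w,z)=\sum_{\nu,\nu'}h_\nu(w)h_{\nu'}(z)\max\{\nu,\nu'\},\qquad S=2-D .
\]
These functions are already affine on $[0,1]$ in each variable. We have
$\rank D\le k+2$. We also have $\rank S\le k+1$, because $2-\max\{\nu,\nu'\}$
vanishes when $\nu=2$. Convexity gives $D\ge\max\{w,z\}$, which implies
\eqref{eq:valid}. Moreover $D(0,z)=D(z,0)=z$.

On $T^2$, $D$ equals the maximum except on the squares $[a,b]^2$ formed by
consecutive positive nodes. There, for $w\ge z$,
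\[
\frac{D-w}{w}=\frac{(b-w)(z-a)}{(b-a)w}\le\frac{a+b-w-ab/w}{b-a}
\le\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}=\tanh\frac{\ln2}{4k},
\]
where we used $z\le w$, then $w+ab/w\ge2\sqrt{ab}$, and then $b/a=2^{1/k}$.
Lemma~\ref{lem:reduce} now gives everything except isotonicity.

For a node $\nu$, the function $p(w,\nu)=\max\{w,\nu\}$ is affine in $w$
between consecutive nodes. Hence $D(w,z)=\sum_\nu h_\nu(z)p(w,\nu)$, and so
$[1-D(w,z),1]=\sum_\nu h_\nu(z)\,Z_wZ_\nu$. Multiplying by $st$ gives
\[
F(X,tZ_z)=\sum_\nu t\,h_\nu(z)\,(XZ_\nu).
\]
For a fixed second argument, this is isotone in $X$. The rule is symmetric, so
it is isotone in both arguments.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
For $w,z\in[1,2]$, put $u=w-1$, $v=z-1$ and
\[
G(w,z)=\sum_j2^{-j}a_j(u)^{\mathsf T}M_ja_j(v).
\]
Put $G(w,z)=0$ if $w=0$ or $z=0$. Then $\rank G\le\rho$. Let
$g(w)=\min\{1,2-w\}$, let $e$ be the indicator function of $\{0\}$, and define
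on $T^2$
\[
S=g(w)g(z)+e(w)e(z)+G(w,z),\qquad D=2-S .
\]
The ranks are at most $\rho+2$ and $\rho+3$. Substitution gives
$D(0,z)=D(z,0)=z$ for $z\in T$. For $w,z\in[1,2]$ we have $D=1+u+v-uv-G$, so
\eqref{eq:haar} gives
\[
D-\max\{w,z\}=\min\{u,v\}-uv-G=\sum_j2^{-j}a_j(u)^{\mathsf T}(I-M_j)a_j(v).
\]
Each $a_j(u)$ has at most one nonzero entry, and that entry lies in
$[0,\frac12]$. The last sum is therefore nonnegative, which implies
\eqref{eq:valid}. Its expectation is at most $\frac14\sum_j2^{-j}\delta_j$.
Since $\max\{w,z\}\ge1$, Lemma~\ref{lem:reduce} gives the stated factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Take $M_j=I$ and $\delta_j=0$ for $j<2k$. Take $M_j=0$ and $\delta_j=1$ for
$j\ge3k$.

For $j=2k+l$ with $0\le l<k$, let $q=2^{k-\lfloor l/2\rfloor}$. Since
$q^6\ge2^{3k}>2^j$, we can assign to the indices $0\le i<2^j$ distinct
polynomials $P_i$ of degree at most $5$ over the field $\mathbb F_q$. Let $C$
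be the $2^j\times q^2$ matrix whose $i$th row is the indicator of the graph of
$P_i$. With $J$ the all-ones matrix, put
\[
M_j=(CC^{\mathsf T}-5J)/q .
\]
The diagonal entries of $CC^{\mathsf T}$ equal $q$. The others lie in $[0,5]$,
because two of the polynomials agree at no more than five points. So every
entry of $I-M_j$ lies in $[0,5/q]$, and we take $\delta_j=5/q$. Every row of
$C$ sums to $q$, so the all-ones vector is in the column space of $C$. Hence
$\rank M_j\le q^2$.

Summing over levels,
\[
\sum_j\rank M_j\le4^k-1+2\sum_{h\ge0}4^{k-h}=\tfrac{11}3\,4^k-1,\qquad
\sum_j2^{-j}\delta_j\le8^{-k}\Big(5\sum_{l\ge0}2^{-\lceil l/2\rceil}+2\Big)
=17\cdot8^{-k}.
\]
Lemma~\ref{lem:levels} gives the stated factor with at most
$\frac{22}3 4^k+3\le9\cdot4^k$ calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Take $M_j=I$ and $\delta_j=0$ for $j\le k$. Take $M_j=0$ and $\delta_j=1$ for
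$j\ge2k$.

For $j=k+l$ with $1\le l<k$, let $h=\lceil l/2\rceil$ and $d=l+h\le3h$. Choose
a uniformly random bijection from the $2^j$ indices to $\{-1,1\}^j$. Call the
first $k-h$ coordinates of the image of $i$ its \emph{bucket}, and the
remaining $d$ coordinates its \emph{label} $\sigma_i$. With $H$ the Hamming
distance, put
\[
(M_j)_{ii'}=\begin{cases}1-H(\sigma_i,\sigma_{i'})&\text{if $i$ and $i'$ have
the same bucket,}\\0&\text{otherwise.}\end{cases}
\]
The diagonal entries are $1$. Distinct indices in one bucket have distinct
labels, so all other entries are nonpositive. Thus $M_j\le I$ for every
outcome. Since
$1-H(\sigma,\sigma')=1-\frac d2+\frac12\sigma^{\mathsf T}\sigma'$, the block of
each bucket has rank at most $d+1$. Hence $\rank M_j\le2^{k-h}(3h+1)$. Two
distinct indices share a bucket with probability $(2^d-1)/(2^j-1)\le2^{h-k}$,
so we may take $\delta_j=3h\,2^{h-k}$.

A given $h\ge1$ arises only from $l=2h-1$ and $l=2h$. Therefore
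\[
\sum_j\rank M_j\le2^{k+1}-1+2\sum_{h\ge1}2^{k-h}(3h+1)=16\cdot2^k-1,\qquad
\sum_j2^{-j}\delta_j\le4^{-k}\Big(9\sum_{h\ge1}h2^{-h}+2\Big)=20\cdot4^{-k}.
\]
Lemma~\ref{lem:levels} gives the stated factor with at most
$32\cdot2^k+3\le34\cdot2^k$ calls.
\end{proof}

\subsection{Lower Bounds}

Let $N=2n$ and $w_i=1+i/N$ for $0\le i\le N$. Let $K_{ij}=\max\{w_i,w_j\}$, so
that $Z_{w_i}Z_{w_j}=[1-K_{ij},1]$ and $1\le K_{ij}\le2$. As before, $J$ is the
all-ones matrix. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and
the inner product of matrices are entrywise. For a matrix $E$ indexed by
$\{0,\dots,N\}^2$, define
\[
(\nabla E)_{ij}=E_{ij}-E_{i-1,j}-E_{i,j-1}+E_{i-1,j-1},\qquad 1\le i,j\le N .
\]

\begin{lemma}\label{lem:rank}
If $K+E+cJ$ has rank at most $n$ for some $c\in\reals$, then
\[
\|\nabla E\|_1\ge\frac12,\qquad \|E\|_1\ge\frac18,\qquad
\|E\|_\infty\ge\frac1{16n^{3/2}} .
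\]
\end{lemma}
\begin{proof}
We have $\nabla J=0$ and $\nabla K=-I/N$. The map $\nabla$ multiplies on the
left and on the right by fixed matrices, so it does not increase rank. Thus
$\nabla E-I/N$ has rank at most $n$, and $\nabla E$ acts as multiplication by
$1/N$ on a subspace of dimension at least $N-n=n$. It therefore has at least
$n$ singular values that are at least $1/N$.

The sum of the singular values of a matrix is at most its entrywise
$\ell_1$ norm. Hence $\|\nabla E\|_1\ge n/N=\frac12$. Also
$\|\nabla E\|_2\ge\sqrt n/N$. The remaining claims follow from
$\|\nabla E\|_1\le4\|E\|_1$ and $\|\nabla E\|_2\le4N\|E\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isolower}]
Let the factor be $1+\epsilon$, and put
$E_{ij}=\width F(Z_{w_i},Z_{w_j})-K_{ij}$. Then $E_{ij}\ge0$ and
$\E[E_{ij}]\le2\epsilon$. For every outcome, $K+E$ has rank at most $n$, and by
isotonicity it is nondecreasing in each index.

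Fix $j\ge1$. Columns $j$ and $j-1$ of $K$ are constant on rows $0,\dots,j-1$.
The same columns of $E$ are therefore nondecreasing on those rows, and
\[
\sum_{i=1}^{j-1}|(\nabla E)_{ij}|
\le\sum_{i=1}^{j-1}\big[(E_{ij}-E_{i-1,j})+(E_{i,j-1}-E_{i-1,j-1})\big]
\le E_{j-1,j}+E_{j-1,j-1}.
\]
Symmetrically, $\sum_{i=1}^{j-1}|(\nabla E)_{ji}|\le E_{j,j-1}+E_{j-1,j-1}$.
The term $|(\nabla E)_{jj}|$ is at most the sum of four entries of $E$. Summing
over $j$ bounds $\|\nabla E\|_1$ by a sum of $8N$ entries of $E$ at fixed
positions. Taking expectations and using Lemma~\ref{lem:rank} gives
$\frac12\le16N\epsilon=32n\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\sX=\sY=(Z_{w_0},\dots,Z_{w_N})$ and $L=K-J$. An output with coefficient
matrix $U\ge0$ has interval evaluation $[-\inner UL,\inner UJ]$, of width
$\inner UK$.

Fix an operation and the algorithm's random choices. Let $(x_l,y_l)$ be the
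queries that it makes, and let $V$ be the span of the matrices
$x_ly_l^{\mathsf T}$. Every member of $V$ has rank at most $n$.
Lemma~\ref{lem:rank} with $c=-1$ gives
\begin{equation}\label{eq:dist}
\operatorname{dist}_1(L,V)\ge\frac18,\qquad
\operatorname{dist}_\infty(L,V)\ge\frac1{16n^{3/2}} .
\end{equation}

Consider an output with matrix $U$, and any $\Delta\perp V$ with
$U+\Delta\ge0$. Replace $U$ by $U+\Delta$ and leave the other outputs
unchanged. By induction on $l$, the algorithm makes the same queries and
receives the same answers, so it returns the same intervals. These must be
valid for both operations. The interval returned for this output therefore
contains both $\inner UJ$ and $-\inner{U+\Delta}L$. Its width is at least
\begin{equation}\label{eq:fool}
\inner UK+\inner\Delta L .
\end{equation}

For part 1, let $Q=(N+1)^2$. Let $\bi_1$ have one output for every matrix with
entries in $\{1/Q,2/Q,\dots,1\}$. By \eqref{eq:dist} and duality, there is
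$\Delta\perp V$ with $\|\Delta\|_1\le1$ and $\inner\Delta L\ge1/(16n^{3/2})$.
Some output has $|\Delta|\le U\le|\Delta|+J/Q$ entrywise. For that output,
$U+\Delta\ge0$ and $0<\inner UK\le2\|U\|_1\le4$. By \eqref{eq:fool}, its width
is overestimated by a factor of at least $1+1/(64n^{3/2})$.

For part 2, let $\bi_2$ have a single output, with $U=J$. By \eqref{eq:dist}
and duality, there is $\Delta\perp V$ with $\|\Delta\|_\infty\le1$ and
$\inner\Delta L\ge\frac18$. Then $U+\Delta\ge0$ and
$0<\inner UK\le2(N+1)^2\le18n^2$. By \eqref{eq:fool}, the width is
overestimated by a factor of at least $1+1/(144n^2)$.
\end{proof}

\end{document}
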